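# Optimal Deterministic Rates for Nondegenerate Convex-Concave Games with a Smooth Squared Gradient Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods for zero-sum games are often analyzed through the merit function $\ell=\frac12\|\nabla f\|^2$. Consider unconstrained convex-concave games in which $\ell$ is globally $L$-smooth and the singular values of $\nabla^2f$ are everywhere at least $\mu$. Put $\kappa=\sqrt L/\mu$. Gupta et al. prove that the Gauss-Newton phase of their algorithm SecOND reduces the gradient norm by a factor $\epsilon$ in $O(\kappa^2\log(1/\epsilon))$ steps. We determine how far this can be improved when $\kappa$ exceeds an absolute constant. First, we show that smoothness of $\ell$ forces $\nabla f$ to be $\sqrt L$-Lipschitz, so that $O(\kappa\log(1/\epsilon))$ gradient evaluations suffice. We then prove a matching lower bound, in sufficiently high dimension, for all deterministic algorithms, even those that observe derivatives of every order. For $\epsilon\le\kappa^{-2}$, randomization saves at most a factor $O(\log\kappa)$. Finally, with two variables per player, unregularized Gauss-Newton steps need $\Omega(\kappa^2\log(1/\epsilon))$ evaluations under every deterministic step size rule that samples the search line. The lower bounds place no restriction on the Lipschitz constant of the Hessian.

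## 1 Introduction

We study the unconstrained game

$$\text{Player 1: }\min_{x\in\mathbb R^n}f(x,y),\qquad \text{Player 2: }\max_{y\in\mathbb R^m}f(x,y).\tag{Game 1}$$

Write $z=(x,y)$ and

$$\omega(z)=(\nabla_xf,\,-\nabla_yf),\qquad J(z)=\nabla\omega(z),\qquad \ell(z)=\tfrac12\|\omega(z)\|^2 .$$

Gupta et al. (2024) develop second-order algorithms for Game 1. Away from fixed points, their algorithm SecOND takes Gauss-Newton steps on $\ell$. When $J$ is invertible and no regularization is used, these are

$$z_{k+1}=z_k-\alpha_kJ(z_k)^{-1}\omega(z_k).\tag{1}$$

Beyond bilinear games, their one global rate concerns convex-concave games with $J^\top J\succeq\mu^2I$ and $L$-smooth $\ell$. They show in their Section 5.2 that

$$\|\omega(z_{k+1})\|^2\le(1-2\alpha_k+\alpha_k^2\kappa^2)\|\omega(z_k)\|^2,\qquad \kappa=\sqrt L/\mu.$$

Thus $O(\kappa^2\log(1/\epsilon))$ steps reduce $\|\omega\|$ by a factor $\epsilon$.

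Existing theory does not identify the best rate under these assumptions. Fast first-order methods require a Lipschitz constant for $\omega$, which is not assumed. The standard first-order lower bounds use quadratic games, which (1) solves in one step. Higher-order lower bounds use rapidly changing Hessians, and smoothness of $\ell$ restricts exactly such changes.

Our contributions are as follows. The lower bounds assume that $\kappa$ exceeds an absolute constant, and they do not bound the Lipschitz constant of $J$.

1. We prove that global $L$-smoothness of $\ell$ implies $\|J\|\le\sqrt L$. A known first-order method, restarted, then needs only $O(\kappa\log(1/\epsilon))$ gradients (Theorems 1 and 2).
2. Our main result is that every deterministic algorithm needs $\Omega(\kappa\log(1/\epsilon))$ oracle calls in high dimension, even if each call returns all derivatives of $f$ (Theorem 3).
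3. For $\epsilon\le\kappa^{-2}$, we extend this bound to randomized algorithms, losing a factor $\log\kappa$ (Theorem 5).
4. We show that the $\kappa^2$ dependence of (1) is tight for $n=m=2$, under every deterministic step size rule that samples the search line (Theorem 6).

## 2 Related Work

**The convex-concave setting.** Abernethy et al. (2021) obtain a rate of order $L/\mu^2$ for gradient descent on $\ell$, using the Polyak-Łojasiewicz inequality. For general smooth functions satisfying that inequality, first-order methods cannot do better (Yue et al., 2023). For Lipschitz monotone operators, anchored methods reduce the residual quickly (Diakonikolas, 2020; Yoon and Ryu, 2021; Lee and Kim, 2021), and restarting them is standard. The only new ingredient in our upper bound is Theorem 1.

First-order lower bounds linear in $\kappa$ are due to Ibrahim et al. (2020) and Zhang et al. (2022). Higher-order bounds are known under a Lipschitz condition on the highest derivative, for minimization (Arjevani et al., 2019) and for games (Chen et al., 2026; Li et al., 2026). The closest is that of Li et al., which also covers randomized algorithms. It hides coordinates behind flat gates of a small fixed width $\tau$. Such gates have third derivatives of order $1/\tau$ at points where the gradient is not small, so they do not control $\nabla^2\ell$.

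**The nonconvex-nonconcave setting.** Adolphs et al. (2019), Mazumdar et al. (2025) and Gupta et al. (2024) use curvature to destabilize non-Nash critical points. We do not address that use of second-order information. Yudin and Gasnikov (2026) prove lower bounds for Gauss-Newton-type methods on general nonlinear systems.

**Other settings.** Theorem 1 uses a Riccati blow-up argument, classical for manifolds without conjugate points (Green, 1958). Related rigidity is known for the eikonal equation (Caffarelli and Crandall, 2010). Resisting oracles come from Nemirovski and Yudin (1983). Our use of random rotations follows Woodworth and Srebro (2016) and Carmon et al. (2020). Changing derivatives along a submanifold by logarithmic cutoffs is the idea behind Gromov's local flexibility (Bär and Hanke, 2022). Here we must change second derivatives while preserving a third-order inequality.

## 3 Preliminaries

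Norms are Euclidean or operator norms, and $S=\operatorname{diag}(I_n,-I_m)$. The symbols $C$ and $\kappa_0$ denote absolute constants, and $C$ may change between occurrences.

### 3.1 Game-theoretic Concepts

We use the hypotheses behind the global rate of Gupta et al.

**Assumption 1.** $f\in\mathcal C^3(\mathbb R^{n+m})$ is convex in $x$ and concave in $y$.

**Assumption 2.** $J(z)^\top J(z)\succeq\mu^2I$ for all $z$, where $\mu>0$.

**Assumption 3.** $\|\nabla^2\ell(z)\|\le L$ for all $z$.

Let $\mathcal F(\mu,L)$ be the class of such games. By Hadamard's theorem, a $\mathcal C^1$ self-map of Euclidean space with uniformly bounded inverse Jacobian is a diffeomorphism. Hence $\omega$ has exactly one zero $z^*$, the Nash equilibrium, and

$$\mu\|z-z^*\|\le\|\omega(z)\|.\tag{2}$$

Let $\mathcal K(\nu)$ be the convex set of symmetric matrices $M$ with $M_{xx}\succeq\nu I$ and $M_{yy}\preceq-\nu I$. Such a matrix satisfies $v^\top SMv\ge\nu\|v\|^2$, so its singular values are at least $\nu$.

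**Definition 1 (Admissible game).** A function $f\in\mathcal C^\infty$ is *$(\nu,C)$-admissible* if $\nabla^2f\in\mathcal K(\nu)$ and $\|\nabla^2\ell\|\le C$ everywhere.

In that case $(\mu/\nu)f$ is $\mu$-strongly convex-concave and belongs to $\mathcal F(\mu,L)$ with $\kappa=\sqrt C/\nu$. Scaling changes neither relative errors nor the direction in (1). For the lower bounds, it therefore suffices to construct admissible games for every small $\nu$, with $C$ absolute.

### 3.2 An Oracle Perspective

**Definition 2 (Algorithm).** An oracle call at $q$ returns $f(q)$ and all derivatives of $f$ at $q$ that exist. An *$N$-call algorithm* chooses $N$ query points and then an output $\hat z$, each as a function of the earlier answers. It knows $\mu$, $L$ and the dimension. A *randomized* algorithm also uses an independent seed, and its choices are Borel measurable.

We take algorithms to be defined on all answer sequences. Errors are measured relative to the starting point, which is $0$ unless stated otherwise.

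### 3.3 Motivation: What Smoothness of $\ell$ Controls

Since $\|\omega\|=\|\nabla f\|$, we have

$$\nabla^2\ell=(\nabla^2f)^2+D^3f[\nabla f].\tag{3}$$

The last term is the derivative of the Hessian along the flow $\dot z=\nabla f(z)$, in which both players ascend. Assumption 3 thus constrains the Hessian along each flow line, which gives the upper bound. It lets the Hessian change rapidly across flow lines, which gives the lower bounds.

## 4 Our Method and Main Results

Proofs omitted here appear in Appendix A.

### 4.1 A Faster Rate from Gradients Alone

**Theorem 1.** *Let $f\in\mathcal C^3(\mathbb R^{n+m})$, not necessarily convex-concave, and let $L>0$. If $\nabla^2\ell\preceq LI$ everywhere, then $\|J\|\le\sqrt L$ everywhere.*

*Proof.* The function $\ell$ grows at most quadratically, so $\nabla f$ grows at most linearly. Hence solutions of $\dot z=-\nabla f(z)$ exist for all time. Fix a solution and a unit vector $v$, and put $c(t)=v^\top\nabla^2f(z(t))v$. By (3),

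$$c'=\|\nabla^2f\,v\|^2-v^\top\nabla^2\ell\,v\ge c^2-L .$$

If $c(0)>\sqrt L$, then $c$ increases and $c'\ge(1-L/c(0)^2)c^2$. It then blows up in finite time, which is impossible. Thus $\nabla^2f\preceq\sqrt LI$. The same argument applies to $-f$, and $\|J\|=\|\nabla^2f\|$. ∎

Quadratic games show that the constant is sharp. Theorem 1 supplies a valid step size for the fast extragradient method of Lee and Kim.

**Algorithm 1 (Restarted fast extragradient).** Set $K=\lceil4\kappa\rceil$ and repeat the following epoch. From the current point $z_0$, compute for $k=0,\dots,K-1$

$$\bar z_k=z_k+\frac{z_0-z_k}{k+1},\qquad z_{k+1/2}=\bar z_k-\frac{k}{k+1}\frac{\omega(z_k)}{\sqrt L},\qquad z_{k+1}=\bar z_k-\frac{\omega(z_{k+1/2})}{\sqrt L}.$$

Restart from $z_K$.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 reduces $\|\omega\|$ by a factor $\epsilon\in(0,1)$ using at most $10\kappa\lceil\log_2(1/\epsilon)\rceil$ gradient evaluations.*

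*Proof.* For a monotone $\sqrt L$-Lipschitz operator with a zero $z^*$, Lee and Kim (2021, Theorem 4.1, with $\rho=0$) prove that these iterates satisfy
$$\|\omega(z_K)\|\le2\sqrt L\,\|z_0-z^*\|/K.$$
Assumption 1 and Theorem 1 provide the hypotheses. By (2), each epoch halves $\|\omega\|$. Theorem 1 also gives $\kappa\ge1$, so an epoch costs at most $2K\le10\kappa$ evaluations. ∎

**Remark (Local quadratic convergence).** After each epoch, one may try (1) with $\alpha=1$ and keep the point with smaller residual. If $J$ is $L_J$-Lipschitz, the trial takes a residual $r$ to at most $L_Jr^2/(2\mu^2)$. The faster global rate is therefore compatible with the local quadratic convergence of SecOND.

### 4.2 Higher Derivatives Do Not Improve the Rate

**Theorem 3.** *Let $\kappa\ge\kappa_0$, $N\ge1$ and $n=m\ge6N+4$. For every deterministic $N$-call algorithm, there is a $\mu$-strongly convex-concave $f\in\mathcal F(\mu,L)\cap\mathcal C^\infty$ such that*

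$$\|\omega(\hat z)\|\ge e^{-CN/\kappa}\|\omega(0)\|>0.$$

*Hence, for $\epsilon\le1/2$ and unrestricted dimension, the deterministic oracle complexity of $\mathcal F(\mu,L)$ is $\Theta(\kappa\log(1/\epsilon))$.*

The proof alters a quadratic game inside thin tubes around the flow lines through the queries. The next lemma says which Hessians can be installed in this way.

**Lemma 4 (Prescribing Hessians).** *Let $Q$ be quadratic, with Hessian $H\in\mathcal K(\nu)$ and $\|H\|\le\Lambda$. Let $\gamma_1,\dots,\gamma_p$ be nonconstant solutions of $\dot z=\nabla Q(z)$ with disjoint images. Let $M_j:\mathbb R\to\mathcal K(\nu)$ be smooth and satisfy, for all $t$,*

$$M_j(t)\gamma_j'(t)=H\gamma_j'(t),\qquad\|M_j(t)\|\le\Lambda,\qquad\|M_j'(t)\|\le\Gamma.\tag{4}$$

*Mark finitely many points on these curves. There is a $(\nu/2,\Lambda^2+\Gamma+1)$-admissible $f$ that, near each marked point $q=\gamma_j(t)$, equals*

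$$Q(z)+\tfrac12(z-q)^\top(M_j(t)-H)(z-q).\tag{5}$$

The admissibility constants do not depend on the number of marked points or on their separation.

**Can randomization help?** A randomly perturbed query can miss the tubes. A different construction, which does not adapt to the queries, shows that little can be gained.

**Theorem 5.** *Let $\kappa\ge\kappa_0$ and $N\ge1$, and let $n=m$ be sufficiently large in terms of $\kappa$ and $N$. For every randomized $N$-call algorithm, there is a $\mu$-strongly convex-concave $f\in\mathcal F(\mu,L)\cap\mathcal C^\infty$, independent of the seed, such that with probability at least $3/4$,*

$$\|\hat z-z^*\|\ge\tfrac13e^{-CN\log\kappa/\kappa}\|z^*\|>0.$$

By (2) and Theorem 1, the relative residual is at least $1/\kappa$ times the relative distance. For $\epsilon\le\kappa^{-2}$, reaching relative residual $\epsilon$ with probability $1/2$ therefore takes $\Omega(\kappa\log(1/\epsilon)/\log\kappa)$ calls.

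## 5 Rate of Convergence of Gauss-Newton Steps

A *Gauss-Newton line method* follows (1). It calls the oracle at $z_k$, possibly at further points of the line $z_k+\mathbb R\,J(z_k)^{-1}\omega(z_k)$, and then selects $\alpha_k\in\mathbb R$. Every choice is a deterministic function of all earlier answers. This covers constant steps, the Armijo backtracking of SecOND, nonmonotone searches, and long or negative steps.

**Theorem 6.** *Let $\kappa\ge\kappa_0$, $n=m=2$ and $z_0=(e_1,e_2)$. For every Gauss-Newton line method and every $N$, there is $f\in\mathcal F(\mu,L)$ on which each step completed within the first $N$ calls satisfies*

$$\|\omega(z_{k+1})\|^2\ge(1-C/\kappa^2)\|\omega(z_k)\|^2>0.$$

*In particular, the method needs $\Omega(\kappa^2\log(1/\epsilon))$ calls in the worst case.*

*Proof.* Let $0<\nu\le1/2$ and $Q=\frac12\|x\|^2+x^\top y-\frac12\|y\|^2$. Its Hessian satisfies $H\in\mathcal K(1)$ and $H^2=2I$. Let $R$ be the rotation by $\pi/2$, and put $\Pi=\{(x,Rx):x\in\mathbb R^2\}$. Then $z_0\in\Pi$.

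For $q=(x,Rx)\ne0$, define, in the orthonormal basis $x/\|x\|,\,Rx/\|x\|$,

$$A=\begin{bmatrix}2+\nu&-\nu\\-\nu&\nu\end{bmatrix},\qquad M_q=\operatorname{diag}(A,-RAR^\top).$$

The eigenvalues of $A$ lie between $\det A/\operatorname{tr}A\ge\nu/2$ and $3$. Put $w=x+Rx$ and $K=1+1/\nu$. Then $Aw=2x$, $A(x+KRx)=w$ and $\nabla Q(q)=(w,-Rw)$. Consequently,

$$M_q\nabla Q(q)=2q=H\nabla Q(q),\qquad M_q^{-1}\nabla Q(q)=\big(x+KRx,\ R(x+KRx)\big).$$

Answer each call at $q$ with the derivatives of (5), using the Hessian $M_q$. Every search line then lies in $\Pi$. A step $\alpha$ multiplies $\|\nabla Q\|^2=2\|q\|^2$ by

$$(1-\alpha)^2+\alpha^2K^2\ge1-\frac1{1+K^2}\ge1-\nu^2 .$$

In particular, no call is made at $0$.

It remains to realize these answers by one game. The flow line through $q$ is
$$\gamma(t)=\cosh(\sqrt2t)\,q+\sinh(\sqrt2t)\,Hq/\sqrt2 .$$
Since $Hq\perp\Pi$, it meets $\Pi$ only at $q$. Distinct queries thus have disjoint flow lines.

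Let $P(t)$ be the orthogonal projection onto $\gamma'(t)^\perp$, and put $E(t)=P(t)(M_q-H)P(t)$. Then $E(0)=M_q-H$. Since $\gamma''=H\gamma'$, we have $\|E\|,\|E'\|\le C_1$ for an absolute constant $C_1$. Define

$$b(t)=\sqrt{C_1^2t^2+\nu^2/16}-\nu/4,\qquad\theta=\frac1{1+2b},\qquad M(t)=H+\theta(t)E(t).$$

Then $M(0)=M_q$, and (4) holds with absolute constants because $|\theta'|\le2C_1$. Moreover, $M=(1-\theta)H+\theta M_q+\theta(E-E(0))$, and

$$(1-\theta)+\theta\left(\frac\nu2-C_1|t|\right)\ge\frac{b+\nu/4}{1+2b}\ge\frac\nu4 .$$

Hence $M(t)\in\mathcal K(\nu/4)$. Apply Lemma 4, marking the first $N$ queries and the resulting iterates. It gives a $(\nu/8,C)$-admissible game on which the method has the run just described. Rescaling finishes the proof. ∎

## 6 Conclusion and Future Work

Under Assumptions 1–3, the analysis of (1) by Gupta et al. is tight up to constants. The optimal dimension-free deterministic complexity is nevertheless of order $\sqrt L/\mu$ per halving of the residual, compared with their $L/\mu^2$. Gradients suffice to attain it.

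Two questions remain. (i) The randomized bounds differ by a factor $\log\kappa$. (ii) Theorem 1 and the rate of (1) hold without convexity-concavity, but our proof of Theorem 2 does not. We have not determined the optimal rate in that larger class.

## Appendix A. Proofs

Fix a smooth $h:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $R>0$ and $0<\eta\le1$, put
$$\phi_{R,\eta}(w)=h\big(\eta\log(R/\|w\|)\big),\qquad \phi_{R,\eta}(0)=1.$$
This smooth function is $1$ for $\|w\|\le Re^{-1/\eta}$ and $0$ for $\|w\|\ge R$. In every dimension,

$$\|D^k\phi_{R,\eta}(w)\|\le C\eta\|w\|^{-k},\qquad k=1,2,3.\tag{6}$$

### A.1 Proof of Lemma 4

All modifications will be supported in arbitrarily small neighborhoods of disjoint compact arcs. It therefore suffices to treat one curve $\gamma$, with matrix function $M$.

Choose a smooth, compactly supported $\theta:\mathbb R\to[0,1]$ that equals $1$ at the marked times and has $|\theta'|\le1/(4\Lambda)$. Then $E=\theta\,(M-H)$ satisfies

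$$E\gamma'=0,\qquad H+E\in\mathcal K(\nu),\qquad\|H+E\|\le\Lambda,\qquad\|E'\|\le\Gamma+\tfrac12 .$$

**Step 1: changing the Hessian.** Let $s=\gamma'(0)$. Since $s^\top\gamma'(\tau)=s^\top e^{\tau H}s>0$, the formula $z=\gamma(\tau)+w$ with $w\perp s$ defines smooth coordinates around the curve. Put

$$\psi=\tfrac12w^\top E(\tau)w,\qquad\chi=\phi_{\delta,\delta}(w),\qquad f_1=Q+\chi\psi,$$

extending $\chi\psi$ by zero. Write $r=\|w\|\le\delta$. Below, $D$ and $\nabla$ act in $z$, while $\partial_\tau$ is taken at fixed $w$. Implied constants may depend on everything except $\delta$.

We have $Dw=I-\gamma'\nabla\tau^\top$ and $E\gamma'=0$. On the curve, therefore, $\psi=0$, $\nabla\psi=0$ and $\nabla^2\psi=E$. By smoothness,

$$\psi,\ \partial_\tau\psi=O(r^2),\qquad\nabla\psi,\ \partial_\tau\nabla\psi=O(r),$$
$$\nabla^2\psi=E+O(r),\qquad\partial_\tau\nabla^2\psi=E'+O(r).$$

By the chain rule, $D^k\chi$ is a combination of the tensors $D^l\phi_{\delta,\delta}(w)$, $1\le l\le k$, with smooth coefficients independent of $\delta$. The operator $\partial_\tau$ acts only on these coefficients. Thus $\partial_\tau\chi=0$, and (6) shows that $D^k\chi$ and $\partial_\tau D^k\chi$ are $O(\delta r^{-k})$ for $1\le k\le3$. They vanish near $r=0$. The product rule gives

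$$\nabla f_1=\gamma'(\tau)+O(r),\qquad\nabla^2f_1=H+\chi E+O(\delta),$$
$$r\|D^3f_1\|=O(\delta),\qquad\partial_\tau\nabla^2f_1=\chi E'+O(\delta).$$

Since $\partial_\tau\nabla^2f_1=D^3f_1[\gamma'(\tau)]$, it follows that
$$D^3f_1[\nabla f_1]=\chi E'+O(\delta).$$
By convexity, $H+\chi E$ lies in $\mathcal K(\nu)$ and has norm at most $\Lambda$. The second-order Taylor polynomial of $f_1$ at a marked point $q$ is exactly (5). Call it $P_q$.

**Step 2: removing higher derivatives.** Fix a small $\delta$. Near each marked point, set

$$f=f_1-\phi\cdot(f_1-P_q),\qquad\phi=\phi_{\delta',\delta'}(z-q),$$

with $\delta'$ small enough that the supports are disjoint. Then $f=P_q$ near $q$. For $k\le3$ we have $D^k(f_1-P_q)=O(\|z-q\|^{3-k})$, with constants that may now depend on $\delta$. By (6),

$$\nabla f=\nabla f_1+O(\delta'),\quad\nabla^2f=\nabla^2f_1+O(\delta'),\quad D^3f=(1-\phi)D^3f_1+O(\delta').$$

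Take first $\delta$ and then $\delta'$ small. We obtain $\nabla^2f\in\mathcal K(\nu/2)$, and (3) gives $\|\nabla^2\ell\|\le\Lambda^2+\Gamma+1$. ∎

### A.2 Proof of Theorem 3

Let $0<\nu\le1$ and $T=4N+2$. Let $B_0$ be the symmetric tridiagonal $T\times T$ matrix with zero diagonal and successive off-diagonal entries $\sqrt\nu/2,\frac12,\dots,\frac12$. Then $\|B_0\|\le1$.

For a matrix $U=[u_1,\dots,u_T]$ with orthonormal columns, to be chosen later, put $B=UB_0U^\top$ and

$$H_0=\begin{bmatrix}B^2&B\\B&-B^2\end{bmatrix},\qquad H=\nu S+H_0,\qquad Q(z)=\tfrac12z^\top Hz-u_1^\top x .$$

We have $H\in\mathcal K(\nu)$, $\|H\|\le3$ and $\|\nabla Q(0)\|=1$.

**Step 1: a residual bound.** We claim that

$$x,y\perp u_{T-1},u_T\quad\Longrightarrow\quad\|\nabla Q(z)\|\ge e^{-10\nu N}.\tag{7}$$

Put $\zeta=U^\top(x+\mathrm iy)$ and $p(t)=\nu+t^2-\mathrm it$. Then
$$U^\top(\nabla_xQ-\mathrm i\nabla_yQ)=p(B_0)\zeta-e_1.$$
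The polynomial $p$ has a root $\sigma=-\mathrm i\lambda$, where $\lambda(1+\lambda)=\nu$ and $0<\lambda\le\nu$.

Define $v\in\mathbb C^T$ by $v_1=1$ and $(B_0v)_j=\sigma v_j$ for $j<T$. Explicitly,

$$v_2=2\sigma/\sqrt\nu,\qquad v_3=2\sigma v_2-\sqrt\nu,\qquad v_{j+1}=2\sigma v_j-v_{j-1}\quad(j\ge3).$$

Induction gives $|v_j|\le2\sqrt\nu(1+2\nu)^{j-2}$ for $j\ge2$. Summing the geometric series yields $\|v\|\le(1+2\nu)^{T-1}\le e^{10\nu N}$.

The vector $(B_0-\sigma I)v$ is supported on the last coordinate. Hence $p(B_0)v$ is supported on the last two, where $\zeta$ vanishes. Therefore $v^\top(p(B_0)\zeta-e_1)=-1$, and Cauchy-Schwarz proves (7).

**Step 2: Hessians that reveal little.** For $s=(a,b)$, write $H_0s=(\tilde a,\tilde b)$ and define

$$\rho^2=a^\top\tilde a-b^\top\tilde b=\|Ba\|^2+\|Bb\|^2,\qquad X=\|a\|^2a\tilde b^\top+\|b\|^2\tilde ab^\top,$$
$$g_x=\|a\|^2\tilde a-(b^\top\tilde b)a,\qquad g_y=\|b\|^2\tilde b-(a^\top\tilde a)b .$$

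If $\rho=0$, then $H_0s=0$, and we set $M(s)=\nu S$. Otherwise we use a formula in the spirit of quasi-Newton secant updates:

$$M(s)=\nu S+\frac1{\|a\|^4+\|b\|^4}\begin{bmatrix}g_xg_x^\top/\rho^2&X\\X^\top&-g_yg_y^\top/\rho^2\end{bmatrix}.$$

The matrix $M(s)$ lies in $\mathcal K(\nu)$ and is determined by $s$ and $H_0s$. Since $g_x^\top a=\|a\|^2\rho^2$ and $g_y^\top b=-\|b\|^2\rho^2$, direct multiplication gives $M(s)s=Hs$.

We next verify the bounds in (4). Along a nonconstant flow line, $s=\gamma'$ solves $s'=Hs$. The matrix $\operatorname{diag}(B,B)$ commutes with $H$, so $r=(Ba,Bb)$ solves $r'=Hr$. Hence $\rho=\|r\|$ either vanishes identically, making $M$ constant, or never vanishes.

In the second case, consider

$$\frac s{\|s\|},\qquad\frac{(\tilde a,\tilde b)}\rho=\begin{bmatrix}B&I\\I&-B\end{bmatrix}\frac r{\|r\|},\qquad\frac\rho{\|s\|}\in(0,1].$$

These quantities and their time derivatives are bounded by absolute constants. By homogeneity, $M-\nu S$ is a fixed polynomial expression in their blocks, formed with inner and outer products, divided by $(\|a\|^4+\|b\|^4)/\|s\|^4\ge1/2$. Thus $\|M\|,\|M'\|\le C$.

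**Step 3: the resisting oracle.** After receiving the $i$-th query $q_i$, choose the orthonormal vectors $u_{4i-3},\dots,u_{4i}$ orthogonal to the earlier columns and to both blocks of $q_1,\dots,q_i$. All later columns will also be orthogonal to these blocks.

Both blocks of $q_i$ are thus orthogonal to $u_j$ for $j>4i-4$. Multiplication by $B$ advances this index by one. Hence $Q(q_i)$, $s_i=\nabla Q(q_i)$ and $H_0s_i$ are determined by the columns already chosen. Answer with the derivatives at $q_i$ of

$$Q(q_i)+s_i^\top(z-q_i)+\tfrac12(z-q_i)^\top M(s_i)(z-q_i).$$

After the output $\hat z$ is announced, choose $u_{T-1},u_T$ in the same way, also orthogonal to both blocks of $\hat z$. Each column faces at most $6N+3$ orthogonality constraints, so all choices are possible.

By (7), $\nabla Q$ is nonzero at $0,q_1,\dots,q_N,\hat z$. Apply Lemma 4 to the distinct flow lines through these points, with the matrices $M(\gamma'(t))$. The resulting $(\nu/2,C)$-admissible game gives exactly the answers above, so the algorithm outputs $\hat z$ on it. Its gradient agrees with $\nabla Q$ at $0$ and $\hat z$. Equation (7) and rescaling prove the lower bound. Theorem 2 gives the matching upper bound. ∎

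### A.3 Proof of Theorem 5

We build a chain whose links switch off where the coordinates decay quickly. A link that switches off adds convexity-concavity, which absorbs the error caused by switching.

**Step 1: the chain.** Let $0<\nu\le1/2$, and let $\eta$ be a small absolute constant, fixed in Step 2. Put

$$\chi(a)=\nu\left[(1+1/\nu)^{h((a-1)/W)}-1\right],\qquad W=C_\eta\log(1+1/\nu).$$

Then $\chi$ takes values in $[0,1]$, vanishes for $a\le1$, and equals $1$ for $a\ge b:=\lceil1+W\rceil$. For sufficiently large $C_\eta$,

$$|\chi^{(k)}|\le\eta(\chi+\nu),\qquad k=1,2,3.\tag{8}$$

Set $T=2Nb$, $\delta=4^{-T}/2$ and $g(t)=t^4h(2|t|/\delta-1)$. The function $g$ vanishes for $|t|\le\delta/2$ and equals $t^4$ for $|t|\ge\delta$. It satisfies $|g^{(k)}(t)|\le C|t|^{4-k}$ for $k\le3$.

For points $w\in\mathbb R^T$, use the conventions $w_0=1$ and $w_{T+1}=0$. Direction vectors $v$ have $v_0=0$. For $1\le j\le T$ and $\theta\in\{\frac14,\frac12\}$, define

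$$\|v\|_{j,\theta}^4=\sum_{i=0}^T\theta^{4|i-j|}v_i^4,\qquad A_{j,\theta}=\sum_{i=0}^T\theta^{4|i-j|}g(w_i),$$
$$a_j=\log\frac{A_{j,1/2}}{A_{j,1/4}},\qquad\chi_j=\chi(a_j).$$

Since $\|w\|_{j,\theta}\ge4^{-T}$ and $0\le\|w\|_{j,\theta}^4-A_{j,\theta}\le2\delta^4$,

$$\tfrac78\|w\|_{j,\theta}^4\le A_{j,\theta}\le\|w\|_{j,\theta}^4.\tag{9}$$

Let $\lambda\in(0,1)$ solve $\lambda^2+\nu\lambda=1$, so that $\lambda\ge1-\nu/2\ge\max\{3/4,e^{-\nu}\}$. With $\sigma_j=(-1)^{j-1}$, put

$$p_j=\sigma_j\left(\tfrac12(1-\lambda\mathbf 1_{j=T})w_j^2+w_{j-1}w_j\right),$$
$$G=-\sum_{j=1}^T(1-\chi_j)p_j,\qquad F=\frac{1+\nu}2\sum_{j=1}^T\sigma_jw_j^2+G.$$

Player 1 controls the odd coordinates and Player 2 the even ones.

At the point $w_j^*=\lambda^j$, we have
$$\|w^*\|_{j,1/2}^4\le\lambda^{4j}\sum_{l\in\mathbb Z}(2/3)^{4|l|}<\tfrac32\lambda^{4j}.$$
By (9), $a_j<\log(12/7)<1$, so every $\chi_j$ vanishes near $w^*$. There,
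$$\sigma_j\partial_jF=\nu w_j+w_{j+1}-w_{j-1}\quad(j<T),\qquad \sigma_T\partial_TF=(\nu+\lambda)w_T-w_{T-1}.$$
Hence $\nabla F(w^*)=0$.

**Step 2: the Hessian.** Put $r_j=\|w\|_{j,1/4}$ and $|v|_j=\max_\theta\|v\|_{j,\theta}/\|w\|_{j,\theta}$. Then

$$r_j^2|v|_j^2\le\|v\|_{j,1/2}^2\le\sum_i4^{-|i-j|}v_i^2.\tag{10}$$

Hölder's inequality and (9) give $|D^ka_j[v^1,\dots,v^k]|\le C\prod_l|v^l|_j$ for $1\le k\le3$. Together with (8) and the form of $p_j$, this yields

$$\begin{aligned}|D^k\chi_j[v^1,\dots,v^k]|&\le C\eta(\chi_j+\nu)\textstyle\prod_l|v^l|_j&&(1\le k\le3),\\ |D^kp_j[v^1,\dots,v^k]|&\le Cr_j^2\textstyle\prod_l|v^l|_j&&(0\le k\le3).\end{aligned}\tag{11}$$

The constant $C$ here is independent of $\eta$.

Shifting $j$ by one changes each weight by a factor of at most $\theta^{-4}$, so $|a_{j+1}-a_j|\le12\log2$. For $\eta\le1/12$, (8) therefore gives
$$\chi_j+\nu\le2^{|i-j|}(\chi_i+\nu).$$
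By (10) and (11), the terms of $\nabla^2F[v,v]$ that contain a derivative of some $\chi_j$ have total absolute value at most

$$C\eta\sum_{i,j}(\chi_j+\nu)4^{-|i-j|}v_i^2\le3C\eta\sum_i(\chi_i+\nu)v_i^2 .$$

Fix $\eta$ so that $3C\eta\le1/2$.

The remaining terms form a tridiagonal matrix with bounded entries. Its $i$-th diagonal entry, multiplied by $\sigma_i$, is at least $\chi_i+\nu$. Its off-diagonal entries couple only opposite players. Therefore $\nabla^2F\in\mathcal K(\nu/2)$ and $\|\nabla^2G\|\le C$.

**Step 3: third derivatives along the flow.** Call a direction $u$ *local* if
$$|u_i|\le C(|w_{i-1}|+|w_i|+|w_{i+1}|)\qquad(1\le i\le T).$$
Neighboring weights are comparable, so a local direction has $|u|_j\le C$ for all $j$. By (10) and (11),

$$|D^3G[v,v,u]|\le C\sum_jr_j^2|v|_j^2|u|_j\le C\|v\|^2.\tag{12}$$

The gradient $\nabla G$ is local. Indeed, $\theta^{|i-j|}|w_i|\le\|w\|_{j,\theta}$, so

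$$|p_j\,\partial_i\log A_{j,\theta}|\le Cr_j^2\frac{\theta^{4|i-j|}|w_i|^3}{\|w\|_{j,\theta}^4}\le C4^{-|i-j|}|w_i|.$$

Summing over $j$ bounds the terms $p_j\partial_i\chi_j$ by $C|w_i|$. The other terms of $\partial_iG$ involve only $\partial_ip_i$ and $\partial_ip_{i+1}$.

**Step 4: embedding.** Let $n=m=d$, and let $u_1,\dots,u_T\in\mathbb R^d$ be orthonormal. Put $w_j(z)=u_j^\top x$ for odd $j$ and $w_j(z)=u_j^\top y$ for even $j$. Define

$$f_U(z)=\frac{1+\nu}2z^\top Sz+\xi(z)G(w(z)),\qquad\xi=\phi_{R,\eta'},\quad R=2\sqrt T\,e^{1/\eta'},$$

where $\eta'$ is a small absolute multiple of $\nu$.

Regard $G$ as a function of $z$. For $\|z\|\ge1$, we have $\|D^kG\|\le C\|z\|^{2-k}$ for $k\le2$, and $\|\nabla f_U\|\le C\|z\|$. By (6), with absolute implied constants,

$$\nabla^2f_U=(1+\nu)S+\xi\nabla^2G+O(\eta'),\qquad D^3f_U[\nabla f_U]=\xi D^3G[\nabla f_U]+O(\eta').$$

Step 2 and convexity of $\mathcal K(\nu/2)$ show that the Hessian is bounded and lies in $\mathcal K(\nu/4)$. Since $\xi$ is radial, $|G\,\partial_{w_i}\xi|\le C|w_i|$. The $w$-components of $\nabla f_U$ thus form a local direction. By (12) and (3), $f_U$ is $(\nu/4,C)$-admissible.

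Its equilibrium $z^*$ has $w(z^*)=w^*$ and no component in the complementary directions. Indeed, this point has norm at most $\sqrt T$, so $\xi=1$ near it.

**Step 5: hiding the chain.** Suppose that $|w_i|<\delta/2$ for all $i>k$. On this open set, each $A_{j,\theta}$ depends only on $w_1,\dots,w_k$. For $j\ge k$ we have $A_{j,1/2}\ge16^{j-k}A_{j,1/4}$, so $\chi_j=1$ whenever $j\ge k+b$. Hence $G$ coincides there with

$$G_k(w)=-\sum_{j\le k+b}\big(1-\chi_j(w_1,\dots,w_k,0,\dots,0)\big)p_j(w),$$

which depends only on $w_1,\dots,w_{k+b}$.

Choose the orthonormal frame $U$ uniformly at random. Consider a simulated run in which call $t$ is answered with $G_{(t-1)b}$ in place of $G$. Let $q_1,\dots,q_N$ be its queries and $q_{N+1}$ its output.

The point $q_t$ depends only on the seed and on $u_1,\dots,u_{(t-1)b}$. Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $d-T$. Consider the event

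$$\|q_t\|\le R\ \text{ and }\ |w_i(q_t)|\ge\delta/2\quad\text{for some }t\le N+1,\ i>(t-1)b.$$

By Chebyshev's inequality and a union bound, its probability is at most $4(N+1)TR^2/(\delta^2(d-T))$. This is at most $1/4$ for large $d$.

Outside this event, the simulated function agrees with $f_U$ near each query. When $\|q_t\|>R$, this holds because $\xi$ vanishes nearby. By induction, the true and simulated runs coincide.

If $\|\hat z\|>R$, then $\|\hat z-z^*\|\ge\|z^*\|$. Otherwise $|w_i(\hat z)|<\delta/2\le\lambda^i/2$ for $i>Nb$, and

$$\|\hat z-z^*\|^2\ge\frac14\sum_{i=Nb+1}^{2Nb}\lambda^{2i}\ge\frac18\lambda^{2Nb}\|z^*\|^2 .$$

Averaging over $U$ gives one frame for which this lower bound holds with probability at least $3/4$ over the seed. Since $\lambda\ge e^{-\nu}$ and $b\le C\log(1/\nu)$, rescaling completes the proof. ∎
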